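# Smoothing of finite max–min functions: the cost of each additional derivative

Claude

*Autonomous unpublished manuscript*

**Abstract** The double log-sum-exp smoothing of a max–min function is analytic, and its error is logarithmic in the number of terms. We ask what can be achieved when the terms, possibly exponentially many, are built from only $N$ distinct functions. We smooth the outer max–min function of the $N$ values, measure derivatives in the maximum norm, and fix the smoothing parameter. For all fixed $2\le k<\ell$ there are max–min functions that can be smoothed with error $O(\ln N)$ if $k$ derivatives have to be bounded, but only with error $N^{(\ell-k)/(2\ell-2)-o(1)}$ if $\ell$ derivatives have to be bounded. This exponent is the largest possible. If all derivatives are bounded as in log-sum-exp smoothing, the optimal worst-case error is of exact order $\sqrt{N/\ln N}$.

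## 1 Introduction

We study smoothings of the objective of the finite min–max–min problem

$$\min_x\ \Phi(x)=\max_{i\in I}\min_{j\in J_i}f_j(x),$$

where $I$ is finite and the $J_i$ are nonempty subsets of $\{1,\dots,N\}$. Thus $\Phi=\varphi(f_1,\dots,f_N)$, with

$$\varphi(y)=\max_{i\in I}\min_{j\in J_i}y_j .\tag{1}$$

We call $\varphi$ a *max–min function* of $N$ variables.

Problems of this kind occur in engineering design and facility location [1,2]. One function $f_j$ may belong to many terms. For a median or a bottleneck path value, $|I|$ can be exponential in a power of $N$.

Tsoukalas, Parpas and Rustem [1] smooth both operators. Up to an additive constant, they replace $\varphi$ by

$$\frac1\epsilon\ln\sum_{i\in I}\Big(\sum_{j\in J_i}e^{-\epsilon y_j}\Big)^{-1}.\tag{2}$$

The error is at most $\epsilon^{-1}\ln\sum_i|J_i|$, and for every $m$ the $m$-th derivative is of order $\epsilon^{m-1}$. When functions are shared, this error bound can be of order $N/\epsilon$. We ask whether another smoothing achieves $(\ln N)/\epsilon$, and how the answer depends on the number of derivatives that are controlled. That number matters in practice: the analysis of gradient methods uses two derivatives, and that of regularized Newton methods uses three [3].

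Let $\|\cdot\|$ be the maximum norm. It is the appropriate norm when only a common bound on the derivatives of the $f_j$ is known. Set

$$[g]_m=\sup\Big\{\tfrac1{m!}\big|D^mg(y)[h,\dots,h]\big| : y\in\mathbb R^N,\ \|h\|\le1\Big\}.$$

For $2\le k\le\infty$, a *$(k,\epsilon)$-smoothing* is a function $g\in C^k(\mathbb R^N)$ with $[g]_m\le\epsilon^{m-1}$ for all integers $2\le m\le k$. Let $E_k(\varphi)$ be the infimum of $\sup|g-\varphi|$ over all $(k,1)$-smoothings. Since $\varphi$ is positively homogeneous, the corresponding infimum for parameter $\epsilon$ is $E_k(\varphi)/\epsilon$. Clearly $E_2\le E_3\le\dots\le E_\infty$.

Our main result is that logarithmic error can be lost at any order, and we determine how large the loss can be. For every $k\ge2$ there is a constant $C_k$ such that, for fixed $\ell>k$ and $N\to\infty$,

$$\max\{E_\ell(\varphi): E_k(\varphi)\le C_k\ln N\}=N^{\frac{\ell-k}{2(\ell-1)}+o(1)} .\tag{3}$$

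For $\ell=\infty$ the exponent is $1/2$. We also show that $\max_\varphi E_\infty(\varphi)$ is of exact order $\sqrt{N/\ln N}$. These results concern the outer function $\varphi$. Particular $f_j$ may allow a better smoothing of $\Phi$.

For a plain maximum the error is logarithmic at every order (see Bentkus [4] for the maximum norm), and Samakhoana and Grimmer [5] show that log-sum-exp is nearly optimal at order two. Peccati and Turchi [6] apply a double smoothing to order statistics, where the exponential number of terms enters their bound.

Lipschitz functions on Hilbert space can be approximated uniformly by functions with Lipschitz gradient [7]. The bound $E_2(\varphi)=O(\ln N)$ follows quickly from Kryštof's insertion theorem [8], and we do not claim it as new. The closest antecedent of (3) is the theorem of Nemirovskii and Semenov [9] that uniform approximation on the Hilbert ball can fail once the second derivative must be uniformly continuous. Tsar'kov [10] studies linear smoothing, and lower bounds on derivatives, for continuous functions on finite-dimensional balls. Smoothing by convolution is a standard way to obtain higher derivatives [11,12]. We know of no earlier separation of consecutive orders for max–min functions, and of no earlier determination of the exponents in (3) or of the analytic rate.

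In Sect. 2 we construct smoothings, and in Sect. 3 we treat the worst case. In Sect. 4 we encode a smooth function in a max–min function that is equally easy to smooth. In Sect. 5 we apply this encoding to a random sum of waves and prove (3). Sect. 6 contains examples.

## 2 Smoothing of max–min functions

We write $L=\ln(2N)$ and $\Delta_hg(y)=g(y+h)-g(y)$. The letters $c,C$ denote positive constants, which are absolute in Sects. 2 and 3. Every max–min function is 1-Lipschitz.

Proposition 2.1 shows that (2) is an $(\infty,\epsilon)$-smoothing, and extends it to nested formulas. The proof uses the familiar fact that series–parallel networks have positive real admittance.

**Proposition 2.1** *Let $\varphi$ be given by a formula in $\max$ and $\min$ with $S$ occurrences of variables. Then there is an analytic $g$ with $|g-\varphi|\le\ln S$ and $[g]_m\le2(2/\pi)^m$ for all $m\ge1$. In particular, $E_\infty(\varphi)\le\ln S$.*

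*Proof* Define $Z(y)$ by replacing each $y_j$ by $e^{y_j}$, each maximum by the sum of its arguments, and each minimum by the reciprocal of the sum of their reciprocals. Induction on the formula gives $e^\varphi/S\le Z\le Se^\varphi$. Set $g=\ln Z$.

The right half-plane is closed under sums and reciprocals. Hence, for real $y,h$ with $\|h\|\le1$, the function $f(\zeta)=g(y+\zeta h)$ is holomorphic for $|\zeta|<\pi/2$, with $|\operatorname{Im}f|<\pi/2$. Its Taylor coefficients $a_m$ are real, so for $r<\pi/2$,

$$|a_m|r^m=\frac1\pi\Big|\int_0^{2\pi}\operatorname{Im}f(re^{it})\sin(mt)\,dt\Big|\le2 .\qquad\square$$

The next lemma is an instance of the insertion theorem in [8]. We include the short proof.

**Lemma 2.2** *For every max–min function $\varphi$ there is a continuous $g_0$ with $|g_0-\varphi|\le1$ and $|\Delta_h^2g_0|\le L\|h\|^2$ for all $h$.*

*Proof* Let $s(y)=L^{-1}\ln\sum_j(e^{Ly_j}+e^{-Ly_j})$. Then $\|y\|\le s(y)\le\|y\|+1$ and $\Delta_h^2s\le L\|h\|^2$. The functions

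$$u(y)=\inf_z\{\varphi(z)+s(y-z)\},\qquad v(y)=\sup_z\{\varphi(z)-s(y-z)\}$$

are 1-Lipschitz and satisfy

$$\varphi-1\le v\le u\le\varphi+1,\qquad \Delta_h^2u\le L\|h\|^2,\qquad \Delta_h^2v\ge-L\|h\|^2 .$$

Let $\mathcal F$ consist of all 1-Lipschitz $w\le u$ with $\Delta_h^2w\ge-L\|h\|^2$ for all $h$. Then $v\in\mathcal F$, and the pointwise supremum $g_0$ of $\mathcal F$ belongs to $\mathcal F$. For fixed $h$, the function $\frac12\big(g_0(\cdot+h)+g_0(\cdot-h)-L\|h\|^2\big)$ also belongs to $\mathcal F$. It is therefore at most $g_0$, which gives $\Delta_h^2g_0\le L\|h\|^2$. □

Further derivatives are obtained by convolution. The kernel has to combine a bounded mean displacement with an analytic extension.

**Lemma 2.3** *Let $g_0$ be continuous, with $|g_0-\varphi|\le1$ and $|\Delta_h^kg_0|\le k!\,B\|h\|^k$ for all $h$. Then some average $g$ of translates of $g_0$ is infinitely differentiable and satisfies $|g-\varphi|\le4$ and*

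$$[g]_m\le Be^{11Nr^2}r^{k-m}\qquad\text{for all } m\ge k,\ \ 0<r\le L^{-1/2}.$$

*Proof* Let $p_0(t)=\cos^2(\pi t/2)$ on $[-1,1]$ and $p_0=0$ elsewhere. Let $p$ be its convolution with the centred Gaussian density of variance $1/L$, and set $g=g_0*p^{\otimes N}$. A vector with density $p^{\otimes N}$ has expected norm at most $1+\sqrt2$, so $|g-\varphi|\le4$.

The function $p$ is entire. We have

$$\int\frac{p'^2}{p}\le\int\frac{p_0'^2}{p_0}=\pi^2,\qquad \int|p''(t+is)|\,dt\le e^{Ls^2/2}\int|p_0''|=2\pi e^{Ls^2/2}.$$

Taylor's formula in $s$, together with $|p+isp'|\le p+s^2p'^2/(2p)$, gives for $|s|\le L^{-1/2}$

$$\int|p(t+is)|\,dt\le1+\tfrac12s^2(\pi^2+2\pi\sqrt e)\le e^{11s^2}.$$

For real $y,h$ with $\|h\|\le1$, the function

$$f(\zeta)=\int g_0(w)\prod_jp(y_j+\zeta h_j-w_j)\,dw$$

is entire and equals $g(y+\zeta h)$ for real $\zeta$. Its $k$-th difference with a real step $t$ is obtained by replacing $g_0$ by $\Delta_{th}^kg_0$. Letting $t\to0$, we get $|f^{(k)}(\zeta)|\le k!\,Be^{11Nr^2}$ for $|\zeta|\le r$. Cauchy's inequality for $f^{(k)}$ completes the proof. □

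This limits the possible loss between two orders.

**Proposition 2.4** *Let $2\le k<\ell\le\infty$, and suppose that $\epsilon=1+E_k(\varphi)\le\sqrt N$. Then*

$$E_\ell(\varphi)\le C\sqrt N\,\big(\epsilon/\sqrt N\big)^{(k-1)/(\ell-1)} .$$

*Proof* There is a $(k,\epsilon)$-smoothing $g_0$ with error at most 1. Apply Lemma 2.3 with $B=\epsilon^{k-1}$ and $r=N^{-1/2}$. For $2\le m\le k$ we have $[g]_m\le[g_0]_m\le\epsilon^{m-1}$. For $m>k$ we have $[g]_m\le e^{11}N^{(m-1)/2}(\epsilon/\sqrt N)^{k-1}$. Hence $g$ is an $(\ell,\epsilon')$-smoothing with $\epsilon'=e^{11}\sqrt N(\epsilon/\sqrt N)^{(k-1)/(\ell-1)}$, and $E_\ell(\varphi)\le4\epsilon'$. □

## 3 The worst case

Let $E_k(N)$ be the maximum of $E_k(\varphi)$ over all max–min functions of $N$ variables. The lower bound below combines the Gilbert–Varshamov construction [13] with Lindeberg's replacement method.

**Theorem 3.1** *There are absolute constants $c,C,N_0$ such that, for $N\ge N_0$,*

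$$c\Big(\frac Nk\Big)^{\frac{k-2}{2(k-1)}}\le E_k(N)\le C(\ln N)^{\frac1{k-1}}\Big(\frac Nk\Big)^{\frac{k-2}{2(k-1)}}\qquad(2\le k\le\ln N),$$

$$c\sqrt{N/\ln N}\le E_k(N)\le C\sqrt{N/\ln N}\qquad(\ln N<k\le\infty).$$

*Proof* Set $\kappa=\min\{k,\ln N\}$, $r=\sqrt{\kappa/(44N)}$ and $\beta=Le^{\kappa/4}r$. For large $N$ we have $r\le L^{-1/2}$ and $\beta\le1$. Lemmas 2.2 and 2.3 give a function $g$ with error at most 4 and $[g]_m\le\beta r^{1-m}$ for all $m\ge2$. Therefore $E_k(N)\le4\beta^{1/(k-1)}/r$, which gives both upper bounds.

For the lower bounds it suffices to treat $k\le\ln N$. The remaining case follows from $E_k\ge E_{\lfloor\ln N\rfloor}$.

Since $\sum_{i\le k-2}\binom{40k}i<2^{10k}$, we can greedily choose $40k$ vectors in $\mathbb F_2^{10k}$ such that any $k-1$ of them are linearly independent. They are the columns of a generator matrix of a code $\mathcal C\subset\mathbb F_2^{40k}$ with $|\mathcal C|\le2^{10k}$. For a uniform element of any coset of $\mathcal C$, any $k-1$ coordinates are independent and uniform. Since $2^{10k}\sum_{i\le8k}\binom{40k}i<2^{40k}$, some coset $\mathcal C'$ is at Hamming distance more than $8k$ from $\mathcal C$. We write the elements of $\mathcal C$ and $\mathcal C'$ as vectors of signs.

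Let $n=\lfloor c_0N/k\rfloor$, with $c_0$ a small constant. For $j\le N$ and $b\le n$, choose a sign $e_{jb}$ and a position $t(j,b)\le40k$, independently and uniformly. For a sequence $\xi=(\xi_1,\dots,\xi_n)$ of words, set

$$Y_j(\xi)=\sum_{b=1}^ne_{jb}\,\xi_{b,t(j,b)} .$$

Fix $\xi\in\mathcal C^n$, $\xi'\in\mathcal C'^n$ and $j$. In each block the two words disagree at the chosen position with probability at least $1/5$. Hence they disagree in at least $n/10$ blocks with probability at least $1/9$.

Given the positions, $Y_j(\xi)=U+V$ and $Y_j(\xi')=U-V$. Here $U$ and $V$ are independent sums of random signs, over the agreeing and the disagreeing blocks respectively. We have $|U|\le2\sqrt n$ with probability at least $3/4$. If $V$ has at least $n/10$ terms and $n$ is large, the central limit theorem bounds the probability of $V\ge3\sqrt n$ below by an absolute constant. Thus

$$Y_j(\xi)\ge\sqrt n\quad\text{and}\quad Y_j(\xi')\le-\sqrt n\tag{4}$$

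with probability at least an absolute $c_1>0$, independently over $j$. For small $c_0$ we have $2^{20kn}e^{-c_1N}<1$. We can therefore fix the choices so that every pair $\xi,\xi'$ satisfies (4) for some $j$.

Define

$$\varphi(y)=\max_{\xi\in\mathcal C^n}\ \min\{y_j: Y_j(\xi)\ge\sqrt n\}.$$

Then $\varphi(Y(\xi))\ge\sqrt n$ on $\mathcal C^n$, and $\varphi(Y(\xi'))\le-\sqrt n$ on $\mathcal C'^n$.

Let $g$ be a $(k,\epsilon)$-smoothing with error $\delta$. Take $\xi$ and $\xi'$ uniformly at random, and replace the blocks of $\xi$ by those of $\xi'$ one at a time. A block contributes to $Y$ a vector of norm 1, whose moments up to order $k-1$ are the same for both cosets. By Taylor's formula, each replacement changes the expectation of $g(Y)$ by at most $2[g]_k$. Hence

$$2\sqrt n\le2\delta+2n\epsilon^{k-1}.$$

Choosing $\epsilon^{k-1}=1/(2\sqrt n)$, we obtain $E_k(\varphi)\ge\epsilon\sqrt n/2\ge\frac14n^{(k-2)/(2k-2)}$. □

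## 4 From smooth functions to max–min functions

To prove (3) we need functions that are hard to smooth at one order and easy at a lower one. Max–min functions are rigid: they are monotone, and they are determined by their values on $\{0,1\}^N$. Proposition 4.1 shows that they can nevertheless encode a general smooth function.

In this section constants may depend on $k$. On $\mathbb R^n$ we use the normalized inner product $\langle u,v\rangle=n^{-1}\sum_ju_jv_j$, its norm $|v|\le\|v\|$, and the associated gradient. We call $F\in C^\infty(\mathbb R^n)$ *$k$-admissible* if

$$|D^mF(s)[v,\dots,v]|\le\eta|v|^m\qquad(1\le m\le k),\qquad\text{where }\eta=1/100 .$$

**Proposition 4.1** *Let $k\ge2$, let $R\ge10$ be an integer, and let $N=4Rn$. There is an affine map $y:\mathbb R^n\to\mathbb R^N$, with $\|y(s)-y(s')\|=\|s-s'\|$ and $\|y(0)\|\le R$, that has the following property. For every $k$-admissible $F$ there is a max–min function $\varphi$ such that*

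*(i) $E_k(\varphi)\le C_k\ln N$, where $C_k$ depends only on $k$;*

*(ii) if $\|s\|\le R-5$, then $|\varphi(y(s))|\le3$, with $\varphi(y(s))\ge1$ when $F(s)\ge9$ and $\varphi(y(s))\le-1$ when $F(s)\le1$.*

As with slice functions in circuit complexity [14], we pair variables with their negations and use counting to obtain monotonicity. The additional difficulty is to do this without losing a derivative. For this we use a Moreau envelope with one parameter for each coordinate. For $s,d\in\mathbb R^n$ with $\|d\|\le4$, set

$$G(s,d)=\frac1n\sum_j(d_j-5)+\max_z\Big\{F(z)-\frac1{2n}\sum_j\frac{(z_j-s_j)^2}{d_j+5}\Big\}.$$

The maximand is strongly concave, so its maximizer $z$ is a smooth function of $(s,d)$. With $T=\nabla F(z)$ and $w_j=1+T_j^2/2$, we have

$$z_j=s_j+(d_j+5)T_j,\qquad n\frac{\partial G}{\partial s_j}=T_j,\qquad n\frac{\partial G}{\partial d_j}=w_j .\tag{5}$$

Note that $|T_j|\le w_j$ and $n^{-1}\sum_jw_j\le2$. The maximum in the definition of $G$ lies between $F(s)$ and $F(s)+9\eta^2/2$.

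**Lemma 4.2** *Let $|h_j|,|e_j|\le p_j\le1$ for all $j$, and set $P=n^{-1}\sum_jw_jp_j$. Then the derivatives of $G$ of orders $1,\dots,k$ in the direction $(h,e)$ are at most $CP$ in absolute value.*

*Proof* Superscripts denote derivatives in the direction $(h,e)$, and products of vectors are taken entrywise. We have $P\le2$, $|h|\le\sqrt P$ and $|eT|\le\sqrt{2P}$. We claim that

$$|z^{(r)}|+|T^{(r)}|\le C\sqrt P\qquad(1\le r\le k-1).\tag{6}$$

Differentiating (5) gives

$$z^{(r)}=(d+5)T^{(r)}+r\,eT^{(r-1)}+\mathbf 1_{\{r=1\}}h,\qquad T^{(r)}=\nabla^2F(z)z^{(r)}+X_r .$$

Here $X_1=0$. In general, $X_r$ is a sum of derivatives of $F$ of order at most $k$, applied to lower derivatives of $z$. By induction, $|X_r|\le C\sqrt P$. The operator $\operatorname{diag}(d+5)\nabla^2F(z)$ has norm at most $9\eta<1/2$, so solving for $z^{(r)}$ proves (6).

By (5),

$$G^{(1)}=\langle T,h\rangle+\frac1n\sum_je_j+\tfrac12\langle eT,T\rangle ,$$

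so $|G^{(1)}|\le2P$. Differentiate this identity between 1 and $k-1$ times. Each resulting term is an inner product of two vectors of norm at most $C\sqrt P$. □

*Proof of Proposition 4.1* We first define $\varphi$. Divide the $N$ variables into $n$ groups, each with $2R$ positive and $2R$ negative variables. For $v\in[0,1]^N$, let $v_j^+$ and $v_j^-$ be the sums of the positive and of the negative entries in group $j$. Set

$$s_j(v)=\tfrac12(v_j^+-v_j^-),\qquad d_j(v)=v_j^++v_j^--2R .$$

On the convex set $\Omega=\{v\in[0,1]^N:\|d(v)\|\le4\}$, write $G(v)=G(s(v),d(v))$. For a variable $\nu$ in group $j$, (5) gives

$$n\,\partial G/\partial v_\nu=w_j\pm T_j/2\in[w_j/2,\ 3w_j/2].$$

Thus $G$ is increasing on $\Omega$.

For $u\in\{0,1\}^N$, define $b(u)$ by the first of the following rules that applies:

- $b(u)=1$ if $\max_jd_j(u)\ge4$;
- $b(u)=0$ if $\min_jd_j(u)\le-4$;
- $b(u)=1$ if $G(u)\ge0$, and $b(u)=0$ otherwise.

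The function $b$ is monotone and nonconstant. Let $\varphi$ be the function (1) whose sets $J_i$ are the supports of the vectors $u$ with $b(u)=1$. If $u(y,\theta)$ is the indicator vector of $\{\nu:y_\nu\ge\theta\}$, then

$$\varphi(y)\ge\theta\iff b(u(y,\theta))=1 .\tag{7}$$

Next we prove (ii). In group $j$, give the positive variables of $y(s)$ the values $s_j-t$ and the negative ones the values $t-s_j$. Here $t$ runs over the $2R$ half-integers in $(-R,R)$. For $\|s\|\le R-5$ and $|\theta|\le3$, the vector $u=u(y(s),\theta)$ satisfies

$$|s_j(u)-s_j|\le\tfrac12,\qquad|d_j(u)+2\theta|\le1 .$$

Taking $\theta=\pm3$ in (7) gives $|\varphi(y(s))|\le3$. For $\theta=\pm1$ the third rule applies. We have $G(u)\ge F(s)-8-\eta$ when $\theta=1$, and $G(u)\le F(s)-2+\eta$ when $\theta=-1$. This proves (ii).

It remains to prove (i). Let $A(y)$ be the maximum, over the groups, of the $(2R+4)$-th largest entry of the group. Let $B(y)$ be the minimum, over the groups, of the $(2R-3)$-th largest entry. By (7),

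$$A\le\varphi\le\max\{A,B\},\tag{8}$$

and $\|d(u(y,\theta))\|\le3$ whenever $A(y)<\theta\le B(y)$.

Valiant [15] proved that the majority of $m$ Boolean variables has a monotone formula of size $O(m^{5.3})$. By padding, every order statistic has a max–min formula of polynomial size. Proposition 2.1 therefore gives smoothings $\tilde A,\tilde B$ of $A,B$, with derivatives of orders $1,\dots,k$ bounded by $C$ and with error at most $\Lambda=C\ln N$. We enlarge $C$ so that $64Ne^{-\Lambda}<1$.

The values of $G$ at Boolean points may be very close to zero, so we introduce a margin. Fix a smooth $\chi$ with $\chi(0)=1$, $\chi=0$ on $[1/3,\infty)$ and $|\chi'|\le4$. Set

$$\tilde G(v)=G(v)+\frac1{16n}\sum_u(2b(u)-1)\,\chi(\|v-u\|_1),$$

where the sum is over Boolean $u$ with $\|d(u)\|\le3$. At most one summand is nonzero, and $\|v-u\|_1$ is affine in $v$ on the cube. Hence

$$w_j/4\le n\,\partial\tilde G/\partial v_\nu\le2w_j .\tag{9}$$

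In particular, $\tilde G$ is increasing and $16R$-Lipschitz on $\Omega$. At each of the points $u$ in the sum, $\tilde G(u)$ has the sign of $2b(u)-1$, and $|\tilde G(u)|\ge1/(16n)$.

Let $\sigma(t)=1/(1+e^{-t})$. For $\theta$ in the possibly empty interval $K(y)=[A(y)+2\Lambda,\ B(y)-2\Lambda]$, set

$$v_\nu=\sigma(y_\nu-\theta),\qquad\Gamma(y,\theta)=\tilde G(v).$$

In each group, $2R-3$ entries of $y$ are at least $\theta+2\Lambda$, another $2R-3$ are at most $\theta-2\Lambda$, and six remain. Therefore $\|d(v)\|\le7/2$, and

$$\mu_j=\sum_{\nu\text{ in group }j}\sigma'(y_\nu-\theta)\le2 .$$

Put $W=n^{-1}\sum_jw_j\mu_j>0$. By (9), $-\partial_\theta\Gamma\ge W/4$.

All derivatives of $\Gamma$ of orders $1,\dots,k$, in directions of norm at most 1, are bounded by $CW$. For the term $G$, this follows from the chain rule, the bounds $|\sigma^{(m)}|\le C\sigma'$, and Lemma 4.2 with $p_j=\mu_j/2$, after polarization. For the term involving $\chi$, it follows because

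$$\sum_j\mu_j=\sum_\nu v_\nu(1-v_\nu)\le\|v-u\|_1\le\tfrac13$$

on its support. In implicit differentiation the factor $W$ cancels. Consequently, a root $\theta(y)$ of $\Gamma$ in the interior of $K(y)$ is locally a smooth function of $y$, with derivatives of orders $1,\dots,k$ bounded by $C$.

The vector $v$ is within $e^{-\Lambda}$ of a point lying coordinatewise between $u(y,\theta+\Lambda)$ and $u(y,\theta-\Lambda)$. Both of these Boolean points have $\|d\|\le3$. Since $16Re^{-\Lambda}<1/(16n)$, the margin and (7) give

$$\Gamma(y,\theta)>0\ \text{ if }\theta\le\varphi(y)-\Lambda,\qquad\Gamma(y,\theta)<0\ \text{ if }\theta>\varphi(y)+\Lambda .\tag{10}$$

Define

$$g_*(y)=A(y)+2\Lambda+\operatorname{length}\{\theta\in K(y):\Gamma(y,\theta)>0\}.$$

Since $\Gamma$ is strictly decreasing in $\theta$, the function $g_*$ is continuous. At each point it equals $A+2\Lambda$, or $B-2\Lambda$, or an interior root. By (8) and (10), $|g_*-\varphi|\le2\Lambda$.

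Finally, fix a smooth $\varrho$ with $|t|\le\varrho(t)\le|t|+1$ and with $\varrho(t)=|t|$ for $|t|\ge1$. Let $\operatorname{smax}(a,a')$ and $\operatorname{smin}(a,a')$ be $\frac12(a+a'\pm\varrho(a-a'))$, and set

$$g=\operatorname{smax}\big(\tilde A+4\Lambda,\ \operatorname{smin}(\tilde B-4\Lambda,\ g_*)\big).$$

Near a point where $g_*=A+2\Lambda$, we have $g=\tilde A+4\Lambda$. Near a point where $g_*=B-2\Lambda$, the inner expression equals $\tilde B-4\Lambda$. Near every other point, $g_*$ is an interior root. Thus $g$ is smooth everywhere, and $[g]_m\le C$ for $m\le k$.

By (8), $\varphi=\max\{A,\min\{B,\varphi\}\}$, so $|g-\varphi|\le5\Lambda+1$. This proves (i). □

## 5 The cost of additional derivatives

**Theorem 5.1** *Let $k\ge2$, and let $C_k$ be the constant of Proposition 4.1. For each fixed $\ell$ with $k<\ell\le\infty$, the maximum of $E_\ell(\varphi)$ over the max–min functions of $N$ variables with $E_k(\varphi)\le C_k\ln N$ is*

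$$N^{\frac{\ell-k}{2(\ell-1)}+o(1)}\qquad(N\to\infty),$$

*where the exponent is read as $1/2$ for $\ell=\infty$.*

For the lower bound we take $F$ to be a sum of many weak waves with random signs. Cancellation makes $F$ admissible. The waves add up only at rare points, and we reach these points through a planted distribution.

Fix a finite $\ell>k$ and $0<\gamma<1/20$. Constants may now depend on $k,\ell,\gamma$, and $n$ is large. Set

$$\omega=n^{1/2-3\gamma},\qquad q=\lceil n^{k-1+4\gamma}\rceil,\qquad\alpha=n^{-k/2}.$$

Choose $a_1,\dots,a_q\in\{-1,1\}^n$ such that

$$|\langle a_i,a_j\rangle|\le C\sqrt{\frac{\ln n}n}\quad(i\ne j),\qquad\sum_{i\in S}\langle a_i,v\rangle^2\le C|v|^2\ln n\quad(|S|=n,\ v\in\mathbb R^n).\tag{11}$$

Independent uniform vectors satisfy (11) with positive probability. The first bound follows from Hoeffding's inequality. For the second, use $\mathbb E\exp(n\langle a_i,v\rangle^2/4)\le\sqrt2$ for $|v|=1$, and take a union bound over the at most $q^n$ sets $S$ and a $\frac12$-net of the sphere.

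For $\xi\in\{-1,1\}^q$, define

$$\psi_i(s)=\cos(\omega\langle a_i,s\rangle),\qquad F_\xi=\alpha\sum_{i=1}^q\xi_i\psi_i .$$

**Lemma 5.2** *For uniform $\xi$, the function $F_\xi$ is $k$-admissible with probability at least $1-e^{-n}$.*

*Proof* Fix $s$, a vector $v$ with $|v|=1$, and $1\le m\le k$. We have

$$D^mF_\xi(s)[v,\dots,v]=\alpha\omega^m\sum_i\xi_ic_i,\qquad|c_i|\le|\langle a_i,v\rangle|^m\le1 .$$

By (11), the $n$ indices with the largest $|\langle a_i,v\rangle|$ contribute to the sum at most $C\ln n$ if $m\ge2$, and at most $C\sqrt{n\ln n}$ if $m=1$.

Every other index has $|\langle a_i,v\rangle|\le C\sqrt{(\ln n)/n}$. By Hoeffding's inequality, these indices contribute at most $C\sqrt{qn}\,\ln n\,((\ln n)/n)^{m/2}$, except with probability $2e^{-n(\ln n)^2/2}$.

Since $q\ge n$, the derivative is then at most

$$(\ln n)^C\alpha\omega^m\big(1+\sqrt{qn}\,n^{-m/2}\big)\le C(\ln n)^Cn^{-\gamma}.$$

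This derivative is $n^C$-Lipschitz in $(s,v)$, and it has period $2\pi n/\omega$ in each $s_j$. A union bound over a net with $e^{Cn\ln n}$ points completes the proof. □

*Proof of Theorem 5.1* The upper bound is Proposition 2.4. Since $E_\infty\ge E_\ell$, it suffices to prove the lower bound for finite $\ell$.

Set $R=\lceil n^{5\gamma}\rceil$. Call $\xi$ good if $F_\xi$ is $k$-admissible, and in that case let $\varphi_\xi$ be given by Proposition 4.1. Define $\epsilon$ by

$$\epsilon^{\ell-1}=n^{(\ell-k)/2-(3\ell+2)\gamma}.$$

To obtain a contradiction, assume that for every good $\xi$ the function $\varphi_\xi$ has an $(\ell,\epsilon)$-smoothing $g_\xi$ with error at most $1/4$. Put $\Psi(s,\xi)=g_\xi(y(s))$ for good $\xi$, and $\Psi=0$ otherwise. Then $|\Psi|\le\|s\|+R+1$ everywhere, and $|\Psi|\le4$ for $\|s\|\le R-5$.

Let $p$ be the density of the Gaussian vector with independent centred coordinates of standard deviation $n^{4\gamma}$. Set $\beta=n^{1-k/2-3\gamma}$, so that

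$$q\beta\sim n^{k/2+\gamma},\qquad q\beta^2\sim n^{1-2\gamma},\qquad\alpha q\beta\sim n^\gamma .$$

For $0\le i\le q$, let $\mathbb E_i$ denote expectation with respect to the probability density

$$\rho_i(s,\xi)=p(s)\prod_{j\le i}\big(1+\beta\xi_j\psi_j(s)\big),$$

relative to Lebesgue measure in $s$ and the uniform measure in $\xi$. We estimate $\mathbb E_q\Psi-\mathbb E_0\Psi$ in two ways.

Under both $\rho_0$ and $\rho_q$, the event $\|s\|>R-5$ contributes $o(1)$ to the expectation of $\Psi$. By Lemma 5.2 and the Cauchy–Schwarz inequality, $\xi$ fails to be good with probability at most $(e^{-n}(1+\beta^2)^q)^{1/2}=o(1)$.

Given $s$, the variance of $F_\xi(s)$ is at most $\alpha^2q=o(1)$ in both cases. Its conditional mean is 0 under $\rho_0$, and $\alpha\beta\sum_i\psi_i(s)^2$ under $\rho_q$. Each $\omega\langle a_i,s\rangle$ is Gaussian with variance $n^{2\gamma}\ge1$, so $\psi_i(s)^2<n^{-\gamma/2}$ has probability $o(1)$. By Markov's inequality, with probability $1-o(1)$ at least half of the $\psi_i(s)^2$ are at least $n^{-\gamma/2}$.

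Thus, with probability $1-o(1)$, we have $F_\xi(s)\le1$ under $\rho_0$ and $F_\xi(s)\ge9$ under $\rho_q$. Proposition 4.1(ii) gives

$$\mathbb E_q\Psi-\mathbb E_0\Psi\ge\tfrac32-o(1).\tag{12}$$

For the second estimate, fix $i\ge1$ and write $\rho=\rho_{i-1}$ and $h=\pi a_i/\omega$. Since $\psi_i(s+h)=-\psi_i(s)$, for every integer $Q\ge1$ we have

$$\mathbb E_i\Psi-\mathbb E_{i-1}\Psi=\beta\,\mathbb E_\xi\!\int\xi_i\psi_i\,\Psi\rho\,ds=\frac{\beta}{(-2)^Q}\,\mathbb E_\xi\!\int\xi_i\psi_i\,\Delta_h^Q(\Psi\rho)\,ds,\tag{13}$$

where $\mathbb E_\xi$ is the uniform average.

We show that $\rho$ varies slowly in the direction $h$. Set

$$\|f\|_*=\mathbb E_\xi\int(1+\|s\|/R)\,|f(s,\xi)|\,ds,$$

and let $\zeta$ be complex with $|\zeta|\le r=n^{\gamma/2}$. The Euclidean length of $h$ is $\pi n^{3\gamma}$, so

$$|p(s+\zeta h)|\le C\,p(s+h\operatorname{Re}\zeta).$$

For $j<i$, (11) gives $|\psi_j(s+\zeta h)|\le2$ and $|\operatorname{Im}\psi_j(s+\zeta h)|\le Cr\sqrt{(\ln n)/n}$. The inequality $|1+z|\le1+\operatorname{Re}z+(\operatorname{Im}z)^2$ holds for $|z|\le1/2$. Hence

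$$\mathbb E_\xi\prod_{j<i}\big|1+\beta\xi_j\psi_j(s+\zeta h)\big|\le\exp\Big(Cq\beta^2r^2\frac{\ln n}n\Big)\le C .$$

It follows that $\|\rho(\cdot+\zeta h)\|_*\le C$ on the disc $|\zeta|\le r$. For fixed $Q$, Cauchy's formula now gives

$$\|\Delta_h^{Q-m}\rho(\cdot+mh)\|_*\le Cr^{m-Q}\qquad(0\le m\le Q).\tag{14}$$

By Leibniz's rule for differences,

$$\Delta_h^Q(\Psi\rho)(s)=\sum_{m=0}^Q\binom Qm\,\Delta_h^m\Psi(s)\ \Delta_h^{Q-m}\rho(s+mh).$$

For $m\ge\ell$, the bound on $[g_\xi]_\ell$ and $\|h\|=\pi/\omega$ give $|\Delta_h^m\Psi|\le C\epsilon^{\ell-1}\omega^{-\ell}$. For $m<\ell$ we use $|\Delta_h^m\Psi(s)|\le CR(1+\|s\|/R)$. Substituting these bounds and (14) into (13), and summing over $i$, we obtain for $Q>\ell$

$$|\mathbb E_q\Psi-\mathbb E_0\Psi|\le Cq\beta\big(\epsilon^{\ell-1}\omega^{-\ell}+Rr^{\ell-Q}\big).$$

The first term on the right is $O(n^{-\gamma})$. The second tends to zero if $Q$ is chosen large enough in terms of $k,\ell,\gamma$. This contradicts (12).

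Therefore some good $\xi$ has $E_\ell(\varphi_\xi)\ge\epsilon/4$, while $E_k(\varphi_\xi)\le C_k\ln(4Rn)$. For a given large $N$, take the largest $n$ with $4\lceil n^{5\gamma}\rceil n\le N$ and add unused variables, which changes neither quantity. Since $\gamma$ can be arbitrarily small, the theorem follows. □

## 6 Examples

*Example 1* The median of an odd number $N$ of values needs $\binom N{(N+1)/2}$ terms in the form (1), so the error bound for (2) is of order $N/\epsilon$. By Valiant's theorem and Proposition 2.1, it nevertheless has $E_\infty=O(\ln N)$. Many terms alone do not make a function hard to smooth.

*Example 2* The table lists the exponent of $N$ in Theorem 5.1.

| | $\ell=3$ | $\ell=4$ | $\ell=5$ | $\ell=\infty$ |
|---|---|---|---|---|
| $k=2$ | 1/4 | 1/3 | 3/8 | 1/2 |
| $k=3$ | | 1/6 | 1/4 | 1/2 |
| $k=4$ | | | 1/8 | 1/2 |

For instance, some max–min functions have a smoothing with Lipschitz Hessian and error $O(\ln N)/\epsilon$, while every smoothing with a correspondingly bounded fourth derivative has error at least $N^{1/6-o(1)}/\epsilon$. By Proposition 2.1, every formula for a function that attains the last column has at least $\exp(N^{1/2-o(1)})$ occurrences of variables. No nesting of log-sum-exp operations with a common parameter can then match its best smoothing of order $k$.

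The hard functions above are obtained by random choices, and we make no claim about the cost of evaluating the smoothings. For fixed $k\ge3$, whether the factor $(\ln N)^{1/(k-1)}$ in Theorem 3.1 is needed remains open.

## References

1. Tsoukalas, A., Parpas, P., Rustem, B.: A smoothing algorithm for finite min–max–min problems. Optim. Lett. **3**, 49–62 (2009)
2. Polak, E., Royset, J.O.: Algorithms for finite and semi-infinite min–max–min problems using adaptive smoothing techniques. J. Optim. Theory Appl. **119**(3), 421–457 (2003)
3. Nesterov, Y., Polyak, B.T.: Cubic regularization of Newton method and its global performance. Math. Program. **108**, 177–205 (2006)
4. Bentkus, V.: Smooth approximations of the norm and differentiable functions with bounded support in Banach space $l_\infty^k$. Lith. Math. J. **30**, 223–230 (1990)
5. Samakhoana, T., Grimmer, B.: An elementary proof of the near optimality of LogSumExp smoothing. arXiv:2512.10825 (2025)
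6. Peccati, G., Turchi, N.: The discrepancy between min-max statistics of Gaussian and Gaussian-subordinated matrices. arXiv:2109.12137 (2021)
7. Lasry, J.-M., Lions, P.-L.: A remark on regularization in Hilbert spaces. Israel J. Math. **55**, 257–266 (1986)
8. Kryštof, V.: Generalized versions of Ilmanen lemma: insertion of $C^{1,\omega}$ or $C^{1,\omega}_{\rm loc}$ functions. Comment. Math. Univ. Carolin. **59**(2), 223–231 (2018)
9. Nemirovskii, A.S., Semenov, S.M.: On polynomial approximation of functions on Hilbert space. Math. USSR Sb. **21**, 255–277 (1973)
10. Tsar'kov, I.G.: Smoothing of functions in finite-dimensional Banach spaces. Izv. Math. **61**(1), 207–223 (1997)
11. Agarwal, N., Hazan, E.: Lower bounds for higher-order convex optimization. arXiv:1710.10329 (2017)
12. Cattaneo, M.D., Masini, R.P., Underwood, W.G.: Yurinskii's coupling for martingales. arXiv:2210.00362 (2022)
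13. MacWilliams, F.J., Sloane, N.J.A.: The Theory of Error-Correcting Codes. North-Holland, Amsterdam (1977)
14. Wegener, I.: The Complexity of Boolean Functions. Wiley–Teubner, Stuttgart (1987)
15. Valiant, L.G.: Short monotone formulae for the majority function. J. Algorithms **5**, 363–366 (1984)
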